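# Replica formulas for measures of correlations: Lower bounds and classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi mutual information produced by the replica trick is easy to evaluate, but it can grow under local operations. Scalet, Alhambra, Styliaris and Cirac proposed substitutes that cannot grow, at the price of an optimization. Here we ask whether another replica formula avoids both drawbacks. Consider any quantity that is nonincreasing under local operations and is, in all dimensions, a function of the permutation traces of a fixed number of replicas. We show that on full-rank states it depends only on the operator Schmidt rank. If it is also continuous, additive, or obeys a thermal area law linear in the inverse temperature, it is constant. With $N$ qubits on each side, a measure needs more than $2^{N-2}$ replicas to distinguish two full-rank two-qubit states of equal operator Schmidt rank. A bound of the same order holds for the total number of copies when permutations are replaced by any fixed list of observables. The measured Rényi-2 mutual information of Scalet et al. needs fewer than $2^{N+2}$ replicas, so it is optimal up to a constant factor. All bounds concern exact evaluation.

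## 1 Introduction

Correlations in a mixed many-body state are usually quantified by the mutual information. It cannot increase under local operations, bounds correlation functions, and obeys a thermal area law [1]. Since it is hard to calculate, it is often replaced by

$$I_n(A:B)=\frac{1}{n-1}\log\frac{\mathrm{Tr}\,\rho_{AB}^n}{\mathrm{Tr}\,\rho_A^n\;\mathrm{Tr}\,\rho_B^n} \tag{1}$$

for an integer $n\ge2$. Each trace is a contraction of $n$ copies, or *replicas*, of the state. Unfortunately, $I_n$ can be negative [2], and so it can increase when a subsystem is discarded.

Scalet, Alhambra, Styliaris and Cirac [3] showed that this already happens in a classical Ising chain. They turned to mutual informations based on Rényi divergences, which are monotone by construction, and proved area laws and correlation bounds for them. Evaluating these quantities requires a variational problem. It is natural to ask whether their computability can be improved to that of Eq. (1), for instance by a better combination of traces.

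We show that it cannot. We allow every way of gluing $n$ replicas, followed by an arbitrary function of the results. On full-rank states, the only monotone information that survives is the operator Schmidt rank, that is, the bond dimension across the cut. For a fixed system we determine the number of replicas needed to do better, up to a constant factor (Table 1). The measured Rényi-2 mutual information singled out in Ref. [3] attains it.

| Type of formula | Necessary | Sufficient |
|---|---|---|
| Any function of the traces of $n$ replicas | $n>d/4$ | $n=4d-2$ |
| Any function of fixed observables, $K$ copies in total | $K\ge d/2-3$ | $K=4d$ |
| One expectation value on $n$ copies | $n>d^2/4$ | $n=2d^2$ |

*Table 1: Cost of a measure of correlations for even $d_A=d_B=d$. The first two rows refer to measures that distinguish some pair of full-rank states, on one qubit of $A$ and all of $B$, with equal operator Schmidt rank. There the formula need only hold on full-rank states. The last row refers to all nonconstant measures.*

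Earlier work found violations of monotonicity for individual candidates, such as Eq. (1) and the reflected entropy [4]. Finitely many power sums are also known not to determine particular entropies [5, 6], and we borrow the idea of matching power sums from that setting. For *pure* states, replica traces do yield entanglement monotones [7].

The closest general results we know are those of Kong [8] and Aznag et al. [9]. They treat classical measures that are themselves polynomials, and tie them to squared determinants of the joint distribution. The last row of Table 1 is a quantum counterpart. Our other results allow arbitrary post-processing, including the ratio and logarithm in Eq. (1), so the measure need not be polynomial or even continuous.

Section 2 defines the formulas, and Section 3 gives the lower and upper bounds. Section 4 classifies the measures that use finitely many replicas. Section 5 gives an obstruction that does not assume monotonicity. The technical proofs are in the Appendix.

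## 2 Definitions of replica formulas

All Hilbert spaces are finite dimensional. A *measure of correlations* is a real function $F$ of states on $\mathcal H_A\otimes\mathcal H_B$ such that

$$F\big((\mathcal E_A\otimes\mathcal E_B)(\rho)\big)\le F(\rho) \tag{2}$$

for all channels $\mathcal E_A,\mathcal E_B$. It takes its minimum on every product state, and we normalize this value to zero.

The *operator Schmidt rank* $\mathrm{OSR}(\rho)$ is the least number of terms in a decomposition $\rho=\sum_iA_i\otimes B_i$. It cannot increase under local channels. It should not be confused with the rank of $\rho$: a *full-rank* state is a positive definite one, such as any Gibbs state.

### 2.1 Permutation traces

For $\pi,\pi'\in S_n$, let $U^A_\pi$ and $U^B_{\pi'}$ permute the copies of $A$ and of $B$, and set

$$T_{\pi,\pi'}(\rho)=\mathrm{Tr}\big[\rho^{\otimes n}\,(U^A_\pi\otimes U^B_{\pi'})\big]. \tag{3}$$

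These traces span the local unitary invariant polynomials of degree at most $n$ on states [10]. They include the moments of $\rho$, of its marginals and of its partial transpose. We write $\rho\sim_n\rho'$ if they all agree.

We say that $F$ has an *$n$-replica formula* if $F(\rho)=F(\rho')$ for all full-rank states with $\rho\sim_n\rho'$. Equivalently, on these states $F$ is some function of the traces (3). Eq. (1) is of this form, as is any extrapolation from finitely many integer Rényi orders.

### 2.2 Arbitrary observables

A contraction may also contain inserted operators. We say that $F$ has a *$K$-copy formula* if, on full-rank states,

$$F(\rho)=f\big(\mathrm{Tr}[O_1\rho^{\otimes n_1}],\dots,\mathrm{Tr}[O_m\rho^{\otimes n_m}]\big),\qquad \sum_{i=1}^m n_i\le K. \tag{4}$$

Here $f$ is arbitrary, $n_i\ge1$, and the $O_i$ are any Hermitian operators chosen independently of $\rho$.

## 3 Lower bounds on the number of replicas

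We split $A$ into a part $A_0$ of dimension $a$ and a register $R$ of dimension $M$, so that $d_A=aM$. For a state $\sigma$ on $A_0B$, we write $F(\sigma)$ for $F(\omega_R\otimes\sigma)$. By Eq. (2), this does not depend on the state $\omega_R$. For operators $X_j$ on $A_0B$ we use the notation

$$\bigoplus_jX_j=\sum_{j=1}^M|j\rangle\langle j|_R\otimes X_j ,$$

and we call $j$ a *flag*. The next two lemmas and Theorem 1 assume the following.

**(H)** *$F$ is a measure of correlations with an $n$-replica formula for $2n\le M$, or with a $K$-copy formula for $K\le M-4$.*

We first consider erasure of $A_0$, which turns a state $\tau$ into

$$E_p(\tau)=p\,\tau\ \oplus\ (1-p)\,\frac{\mathbb 1}{a}\otimes\tau_B ,$$

with the remaining flags empty.

**Lemma 1 (Erasure).** *Under (H), for every full-rank state $\tau$ on $A_0B$, the value $F(E_p(\tau))$ is the same for all $p\in(0,1)$.*

The proof is in Appendix B.1. Splitting a flag into several flags is reversible, so it leaves $F$ unchanged, but it does change the traces.

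For example, take three flags with weights $3/12$, $4/12$ and $5/12$. Erase either the last one or the first two. Since $3^2+4^2=5^2$, two replicas cannot tell these states apart, although their erasure probabilities differ.

Next, for a full-rank state $\sigma$ on $A_0B$, define

$$\sigma_t=t\,\sigma+(1-t)\,\frac{\mathbb 1}{a}\otimes\sigma_B . \tag{5}$$

Fix $t_*>1$ such that $\sigma_t$ is positive definite for $0\le t<t_*$.

**Lemma 2 (Depolarization).** *Under (H), for every $u\in(0,t_*)$ there are $t_j,t_j'\in(0,t_*)$ with $\max_jt_j<u<\max_jt_j'$ and*

$$F\Big(\frac1M\bigoplus_j\sigma_{t_j}\Big)=F\Big(\frac1M\bigoplus_j\sigma_{t'_j}\Big).$$

We prove this in Appendix B.2. It lets us trade a state for one that has a less noisy branch. Lemma 1 then raises the probability of that branch almost to one. Together they undo noise without changing $F$, which leads to our main result.

**Theorem 1 (Lower bound).** *Assume (H). If $\sigma$ is a full-rank state on $A_0B$ and $\rho$ is any state on $AB$ with $\mathrm{OSR}(\rho)\ge\mathrm{OSR}(\sigma)$, then*

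$$F(\sigma)\le F(\rho).$$

*In particular, on full-rank states of $A_0B$, the measure $F$ depends only on the operator Schmidt rank.*

The proof is in Appendix B.3. Thus about $\log_2n$ spare qubits in $A$ prevent an $n$-replica measure from registering the strength of correlations.

The hard instances can be very simple. If $\sigma$ is the Gibbs state of two coupled Ising spins, the proof uses the formula for $F$ only on classical states of operator Schmidt rank at most two.

Two quantities from Ref. [3] show that the bound has the right order. They are the measured Rényi mutual information $I_2^{\mathbb M}=D_2^{\mathbb M}(\rho\|\rho_A\otimes\rho_B)$ and the Petz version $\overline I_2=\log\mathrm{Tr}[\rho^2(\rho_A\otimes\rho_B)^{-1}]$. Both satisfy Eq. (2).

**Theorem 2 (Upper bound).** *$I_2^{\mathbb M}$ has an $n$-replica formula with $n=2(d_A+d_B)-2$, and $\overline I_2$ has a $K$-copy formula with $K=2(d_A+d_B)$. If $\sigma$ is a correlated full-rank state with $\sigma_{A_0}=\mathbb 1/a$, both are strictly increasing along $\sigma_t$, while $\mathrm{OSR}(\sigma_t)$ is constant for $t>0$.*

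See Appendix B.4. Setting $a=2$ in Theorems 1 and 2 gives the first two rows of Table 1. Without the post-processing $f$, the cost becomes quadratic.

**Theorem 3 (One observable).** *If $F(\rho)=\mathrm{Tr}[O\rho^{\otimes n}]$ is a nonconstant measure of correlations on $\mathbb C^d\otimes\mathbb C^d$, $d\ge2$, then $n>\lfloor d/2\rfloor^2$. Such a measure exists for $n=2d^2$.*

The example is the direct quantum analogue of Kong's determinant measure [11]. The proof is in Appendix B.5.

## 4 Finitely many replicas and thermal area laws

A formula such as Eq. (1) applies in every dimension. We call $F$ a *finite-replica measure* if it meets three conditions:

- It is defined on all bipartite states.
- It satisfies Eq. (2), also for channels that change the dimension.
- There is an $n$ such that $\rho\sim_n\rho'$ implies $F(\rho)=F(\rho')$ for all states.

**Theorem 4 (Classification).** *For every finite-replica measure there is a nondecreasing, eventually constant function $\varphi$ with $\varphi(1)=0$ such that*

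$$\varphi(\mathrm{OSR}(\rho))\le F(\rho)\le\max\varphi$$

*for all states, with equality on the left for full-rank states. Conversely, $\varphi\circ\mathrm{OSR}$ is a finite-replica measure for every such $\varphi$.*

The proof is in Appendix B.6. As an illustration, take an open classical Ising chain with a nonzero coupling across the cut. Its Gibbs state has operator Schmidt rank two for all $0<\beta<\infty$. Every finite-replica measure therefore takes the same value at all these temperatures.

In contrast, Ref. [3] proves $I_2^{\mathbb M}\le4\beta\|H_I\|$ for commuting Hamiltonians, where $H_I$ is the interaction across the cut. No nonzero finite-replica measure shares this property.

**Corollary 1.** *A finite-replica measure vanishes identically if it has any one of the following properties:*

1. *It is continuous in each dimension.*
2. *It obeys $F\le c\,\beta\|H_I\|$ on classical Ising Gibbs states, for some constant $c$.*
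3. *It is nonincreasing under local operations and classical communication.*
4. *It is additive on copies, $F(\rho\otimes\rho)=2F(\rho)$.*

To see this, consider $k$ Ising bonds across the cut, with Gibbs state $\xi_\beta\propto\exp(\beta\sum_{i=1}^kZ_i^AZ_i^B)$. It has full rank and operator Schmidt rank $2^k$. For large $k$, we get $F(\xi_\beta)=\max\varphi$ for every $\beta>0$.

Letting $\beta\to0$ proves the first two cases. The third follows because $\xi_\beta$ is separable, and the fourth because $F$ is bounded. The third case says that no nonconstant mixed-state entanglement monotone is a function of the traces of a fixed number of replicas.

## 5 Correlation functions

One might give up monotonicity and ask only for the two physical properties established in Ref. [3]. These are the area law and a bound $F\ge c'\,\mathcal C(M_A,M_B)^2$, with $c'>0$, for observables of unit norm. Here $\mathcal C(M_A,M_B)=\langle M_AM_B\rangle-\langle M_A\rangle\langle M_B\rangle$. For replica formulas, these two properties are incompatible.

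**Theorem 5.** *For every $n$ and $\epsilon\in(0,1)$, there are full-rank classical states $\rho\sim_n\rho'$ on a common space, with $A_0$ and $B$ single spins, such that:*

1. *$\rho$ is a Gibbs state with $\beta\|H_I\|\le\epsilon$.*
2. *$\rho'$ has $\mathcal C(Z_{A_0},Z_B)\ge1-\epsilon$.*

*Hence no quantity that has an $n$-replica formula in every dimension satisfies both the area law for commuting Hamiltonians and the correlation bound with dimension-independent constants.*

In this example $R$ is a single site of large dimension, which the commuting area law of Ref. [3] allows. The construction is in Appendix B.7.

## 6 Conclusion

The failure of Eq. (1) under local operations cannot be repaired with finitely many replicas, except by retreating, on full-rank states, to the operator Schmidt rank. A measure that responds to noise on one qubit, at fixed operator Schmidt rank, needs a number of replicas exponential in the number of spins in $A$. For $d_B\le d_A$, the quantity $I_2^{\mathbb M}$ meets this requirement up to a constant factor.

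Our bounds concern exact formulas with observables fixed in advance. They do not exclude approximations that choose their contractions adaptively, such as the variational algorithms of Ref. [3]. We also leave open whether the threshold $n\approx d_A/a$ remains sharp when $a$ is large.

## Appendix A Replica traces and polynomial maps

This appendix collects three tools for the proofs.

**Lemma 3.** *Let $\rho=\bigoplus_jX_j$ and $\rho'=\bigoplus_jX_j'$ be states with $\rho_B=\rho'_B$. If $\sum_jX_j^{\otimes k}=\sum_jX_j'^{\otimes k}$ for $2\le k\le n$, then $\rho\sim_n\rho'$.*

*Proof.* In Eq. (3), take the trace over the copies of $A$ first. The result is a tensor product over the cycles of $\pi$. A fixed point contributes $\rho_B$. A cycle of length $k\ge2$ forces its $k$ flags to agree, and contributes $\mathrm{Tr}_{A_0^k}[U_{\rm cyc}\sum_jX_j^{\otimes k}]$. All these factors coincide for $\rho$ and $\rho'$. ∎

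**Connected traces.** For a Hermitian bipartite operator $X$, let $T(X)$ be the vector of all $T_{\pi,\pi'}(X)$ with $\pi,\pi'\in S_k$, $k\le n$, for which $\pi,\pi'$ generate a transitive group. One component is $\mathrm{Tr}\,X$. Every trace (3) is a product of components, so $T(\rho)=T(\rho')$ implies $\rho\sim_n\rho'$.

Let $X\boxplus Y$ be the direct sum on subspaces that are orthogonal on both sides of the cut. With products taken componentwise,

$$T(X\boxplus Y)=T(X)+T(Y),\qquad T(X\otimes Y)=T(X)\,T(Y). \tag{6}$$

The first identity holds because transitivity puts all replicas in the same summand. Let $V$ be the real span of all vectors $T(X)$, in all dimensions. By Eq. (6), $V$ is closed under multiplication. The next lemma is related to the algebraic independence of connected invariants [12], but we prove it directly.

**Lemma 4.** *There is a full-rank state $\Omega$ such that every vector in $V$ close enough to $T(\Omega)$ equals $T(\Omega')$ for a positive definite $\Omega'$.*

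*Proof.* Suppose a real linear functional on $V$ annihilates the range of the derivative $dT_X$ for all positive definite $X$. Its composition with $T$ is then, in each dimension, a polynomial that is constant on an open set and zero at the origin. Thus the functional vanishes.

It follows that the ranges of finitely many $dT_{X_i}$ span $V$. By Eq. (6), $dT$ maps onto $V$ at $X_1\boxplus\dots\boxplus X_s$. This remains true after a small perturbation to a positive definite operator. It also survives normalization, since rescaling $X$ acts invertibly on $V$. The implicit function theorem gives the claim. ∎

**Vector fields along level sets.** Let $P_i$ be real polynomials on $\mathbb R^M$ whose Jacobian has no nonzero minor of size $r+1$. Take a set $I$ of $r$ rows, a set $S$ of $r$ columns, and a column $k\notin S$. Define

$$Yh=\det\begin{pmatrix}(\partial_jP_i)_{i\in I,\,j\in S}&(\partial_kP_i)_{i\in I}\\(\partial_jh)_{j\in S}&\partial_kh\end{pmatrix}. \tag{7}$$

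This is a polynomial vector field whose coefficients are, up to sign, $r\times r$ minors of the Jacobian. The coefficient of $\partial_k$ is the minor $\Delta$ on $I\times S$, with $\Delta=1$ if $r=0$.

We have $YP_i=0$ for every $i$, so all $P_i$ are constant along integral curves of $Y$. If $\deg P_i\le n_i$ and $\Delta\ne0$, then

$$|S|+\deg\Delta\le\sum_{i\in I}n_i. \tag{8}$$

## Appendix B Technical proofs of main results

### B.1 Proof of Lemma 1

Let $\tau^{(1)},\dots,\tau^{(q)}$, with $q=a^2$, be the conjugates of $\tau$ by the Weyl unitaries on $A_0$. Their average is

$$\tau^{(0)}:=\frac1q\sum_{l=1}^q\tau^{(l)}=\frac{\mathbb 1}{a}\otimes\tau_B. \tag{9}$$

For labels $\ell\in\{0,\dots,q\}^M$ and $w\in\mathbb R^M$, put

$$\rho_\ell(w)=\bigoplus_jw_j\,\tau^{(\ell_j)},\qquad p_\ell(w)=\sum_{j:\,\ell_j\ne0}w_j .$$

If $w$ is a strictly positive probability vector, $\rho_\ell(w)$ has full rank. Moreover, it can be converted to and from $E_{p_\ell(w)}(\tau)$ by merging or splitting flags and applying flag-controlled unitaries. So $F$ agrees on the two states.

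It suffices to show that $F(E_p(\tau))$ is constant near each $p_0\in(0,1)$.

**Replica formulas.** Give $n$ flags the label $1$ and weights $x$. Give the other $M-n\ge n$ flags the label $0$ and weights $y$. Choose each of $x,y$ with distinct positive entries, summing to $p_0$ and $1-p_0$ respectively.

The map from either vector to its first $n$ power sums has a Jacobian of rank $n$, by the Vandermonde determinant. Hence, for all $p$ near $p_0$, we can change the two sums to $p$ and $1-p$ while keeping the power sums of orders $2,\dots,n$ fixed. By Lemma 3, this preserves all $n$-replica traces, and therefore $F$.

**$K$-copy formulas.** Let $P_i(X)=\mathrm{Tr}[O_iX^{\otimes n_i}]$, and add $P_0(X)=\mathrm{Tr}\,X$ with $n_0=1$. We only use labelings with $\ell_1=0$ and $\ell_2=1$. Define the linear form

$$L_\ell(w)=p_\ell(w)-p_0\sum_jw_j .$$

Its zero set meets the open positive orthant. Let $J_\ell$ be the Jacobian of the homogeneous polynomials $P_i(\rho_\ell(w))$, $0\le i\le m$.

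Let $r$ be the largest size of a nonzero minor of any $J_\ell$. Among all nonzero $r\times r$ minors, over all labelings, choose one that is divisible by the smallest power of its $L_\ell$. Denote its labeling by $\ell$ and its rows and columns by $I$ and $S$. Write it as

$$\Delta=L_\ell^{\kappa}D,\qquad L_\ell\nmid D .$$

By Eq. (8), $|S|+\deg D\le K+1$.

Restrict $D$ to the hyperplane $L_\ell=0$, with coordinates $w_2,\dots,w_M$. The restriction is nonzero, so at most $\deg D$ coordinates divide it. Since $M\ge K+4$, there are an index $k\notin S\cup\{1,2\}$ and a real point $w^*$ with

$$w^*_k=0,\qquad L_\ell(w^*)=0,\qquad D(w^*)\ne0. \tag{10}$$

For $l=0,\dots,q$, replace the label of flag $k$ by $l$. Let $L^{(l)}$ be the resulting linear form. Let $Y_l$ be the corresponding vector field (7), divided by $(L^{(l)})^\kappa$. By the minimality of $\kappa$, it is still polynomial, and it preserves $P_0,\dots,P_m$.

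Now compare the determinants (7) with $h=L^{(l)}$ on the subspace $w_k=0$. There the operator $\rho_\ell(w)$, the form $L^{(l)}$ and the columns in $S$ do not depend on $l$. The upper part of the last column is linear in $\tau^{(l)}$. Its bottom entry is $-p_0$ for $l=0$ and $1-p_0$ otherwise.

By Eq. (9), the last column for $l=0$ minus the average of those for $l\ge1$ is $(0,\dots,0,-1)^T$. After division by $L_\ell^\kappa$, this gives the polynomial identity

$$Y_0L^{(0)}-\frac1q\sum_{l=1}^qY_lL^{(l)}=-D\qquad\text{on }\{w_k=0\}.$$

Evaluating at $w^*$ shows that, for some $l$, the homogeneous polynomial $Y_lL^{(l)}$ does not vanish identically on the hyperplane $L^{(l)}=0$. It is therefore nonzero at some strictly positive probability vector on that hyperplane.

Near this point, the integral curve of $Y_l$ consists of strictly positive probability vectors, because it preserves $P_0$. It keeps $P_1,\dots,P_m$ fixed, and hence also $F$. Meanwhile $p$ passes through $p_0$ with nonzero speed. Thus $F(E_p(\tau))$ is constant near $p_0$. ∎

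### B.2 Proof of Lemma 2

**Replica formulas.** Choose $\gamma$ with $\cos(\pi/M)<\gamma<1$, and set

$$t_j(\theta)=u+\eta\,\big[\cos(\theta+2\pi j/M)-\gamma\big].$$

Take $\eta>0$ so small that these numbers lie in $(0,t_*)$. For $k\le n<M$, the sum $\sum_jt_j(\theta)^k$ is independent of $\theta$, since all nonconstant Fourier modes cancel.

As $\sigma_t$ is affine in $t$, Lemma 3 shows that the $n$-replica traces are independent of $\theta$. We have $\max_jt_j(\pi/M)<u<\max_jt_j(0)$, as required.

**$K$-copy formulas.** Regard the expectation values in Eq. (4) as polynomials in $z_j=t_j-u$. Choose a nonzero minor $\Delta$ of their Jacobian of the largest possible size, with columns $S$. By Eq. (8), $|S|+\deg\Delta\le K<M$. Hence there is $k\notin S$ such that $z_k$ does not divide $\Delta$.

Pick a point with $z_k=0$, with $-u<z_j<0$ for all $j\ne k$, and with $\Delta\ne0$. The vector field (7) preserves all the expectation values and satisfies $Yz_k=\Delta$. Following it for a short time in the two directions gives the two states. ∎

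### B.3 Proof of Theorem 1

Put $\phi(t)=F(\sigma_t)$. Depolarizing $A_0$ maps $\sigma_t$ to $\sigma_{ct}$ for any $c\in[0,1]$, so $\phi$ is nondecreasing.

Fix $u\in(0,t_*)$ and apply Lemma 2. Write $s=\max_jt_j$ and $s'=\max_jt_j'$, so that $s<u<s'$. Choose $p<1$ with $ps'>u$. Then

$$\phi(s)\ge F\Big(\frac1M\bigoplus_j\sigma_{t_j}\Big)=F\Big(\frac1M\bigoplus_j\sigma_{t_j'}\Big)\ge F\big(E_{1/M}(\sigma_{s'})\big)=F\big(E_p(\sigma_{s'})\big)\ge\phi(ps').$$

The first inequality draws a random flag and depolarizes accordingly. The second keeps one branch with $t_j'=s'$ and erases the rest. The next equality is Lemma 1, and the last inequality discards the flag.

So $\phi$ is constant on $[s,ps']$, which is a neighborhood of $u$. Consequently,

$$F(\sigma)=F(\sigma_t)\qquad\text{for all }t\in(0,t_*). \tag{11}$$

It remains to obtain $\sigma_t$ from $\rho$ by local channels for some small $t>0$. Let $r=\mathrm{OSR}(\rho)\ge r'=\mathrm{OSR}(\sigma)$. Expand $\rho$ in Hermitian bases that consist of the marginal and traceless operators. The coefficient matrix is block diagonal, so

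$$\rho=\rho_A\otimes\rho_B+\sum_{i=1}^{r-1}A_i\otimes B_i,$$

with each family $A_i$, $B_i$ traceless, Hermitian and linearly independent. Likewise, $\sigma=\sigma_{A_0}\otimes\sigma_B+\sum_{i<r'}A_i'\otimes B_i'$. Eq. (5) then gives

$$\sigma_t=(\sigma_t)_{A_0}\otimes\sigma_B+t\sum_{i<r'}A_i'\otimes B_i' .$$

Choose Hermitian $\tilde A_i$ with $\mathrm{Tr}[\tilde A_iA_j]=\delta_{ij}$ and $\mathrm{Tr}[\tilde A_i\rho_A]=0$, and choose $\tilde B_i$ in the same way. Define

$$\mathcal E_A(X)=\mathrm{Tr}[X]\,(\sigma_t)_{A_0}+\sqrt t\sum_{i<r'}\mathrm{Tr}[\tilde A_iX]\,A_i',$$

$$\mathcal E_B(X)=\mathrm{Tr}[X]\,\sigma_B+\sqrt t\sum_{i<r'}\mathrm{Tr}[\tilde B_iX]\,B_i'.$$

These maps preserve the trace and send $\rho$ to $\sigma_t$. As $t\to0$, their Hermitian Choi matrices tend to $\mathbb 1\otimes\mathbb 1/a$ and $\mathbb 1\otimes\sigma_B$, which are positive definite. They are therefore channels for small $t$, and Eq. (11) yields $F(\sigma)\le F(\rho)$. This last step works for $\rho$ of any dimension. ∎

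### B.4 Proof of Theorem 2

Let $\nu=\rho_A\otimes\rho_B$, with $\rho$ of full rank. We use the variational formula [13]

$$e^{I_2^{\mathbb M}}=\sup_{\omega>0}\ 2\,\mathrm{Tr}[\rho\omega]-\mathrm{Tr}[\nu\omega^2].$$

As noted in Ref. [3], the optimizer solves $\nu\omega+\omega\nu=2\rho$. The solution $\omega=2\int_0^\infty e^{-s\nu}\rho\,e^{-s\nu}ds$ is positive definite. Let $\Pi_x$ and $\Pi'_y$ be the spectral projectors of $\rho_A$ and $\rho_B$, labeled by their distinct eigenvalues. Then

$$e^{I_2^{\mathbb M}}=\sum_{x,y,x',y'}\frac{2\,\mathrm{Tr}\big[\rho\,(\Pi_x\otimes\Pi'_y)\,\rho\,(\Pi_{x'}\otimes\Pi'_{y'})\big]}{xy+x'y'}. \tag{12}$$

The traces $\mathrm{Tr}\,\rho_A^k$ with $k\le d_A$ determine the spectrum of $\rho_A$. Given the spectrum, each $\Pi_x$ is a known polynomial in $\rho_A$ of degree at most $d_A-1$. The same holds for $B$.

Eq. (12) is thus determined by these moments and by the traces

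$$\mathrm{Tr}\big[\rho\,(\rho_A^i\otimes\rho_B^j)\,\rho\,(\rho_A^k\otimes\rho_B^l)\big],\qquad i,k<d_A,\quad j,l<d_B .$$

Each is of the form (3), with $2+i+j+k+l\le2(d_A+d_B)-2$ replicas.

For the Petz quantity, adjugate matrices give

$$e^{\overline I_2}=\frac{\mathrm{Tr}[\rho^2(\mathrm{adj}\,\rho_A\otimes\mathrm{adj}\,\rho_B)]}{\det\rho_A\,\det\rho_B}.$$

Numerator and denominator are real homogeneous polynomials of degree $d_A+d_B$. Each is therefore an expectation value on that many copies.

Finally, if $\sigma_{A_0}=\mathbb 1/a$, then $\sigma_t=\nu+tC$ with fixed marginals and a traceless $C\ne0$. Both exponentiated quantities equal $1+ct^2$, each with some $c>0$. The decomposition in Appendix B.3 shows that $\mathrm{OSR}(\sigma_t)$ is constant for $t>0$. ∎

### B.5 Proof of Theorem 3

Set $a=\lfloor d/2\rfloor$ and embed $\mathbb C^2\otimes\mathbb C^a$ in $\mathcal H_A$. Let $\tau$ be a full-rank state on $\mathbb C^a\otimes\mathcal H_B$. Let $W_1,W_2$ be the diagonal blocks of the gradient of the polynomial $F$ at $\tau\oplus0$.

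Take $X\ge0$, a unitary $U$ on $\mathbb C^a$, and a small $s>0$. The state $(\tau-sX)\oplus sUXU^\dagger$ can be converted locally into $\tau\oplus0$. Differentiating at $s=0$ gives

$$\mathrm{Tr}[(U^\dagger W_2U-W_1)X]\ge0 .$$

For $X=\tau$ the conversion is reversible, so equality holds. A positive semidefinite operator with zero overlap with $\tau>0$ vanishes. Hence $W_1=U^\dagger W_2U$ for every $U$, and averaging gives $W_1=\mathbb 1\otimes W_B$.

The derivative of $F$ at $\tau$ therefore vanishes in all directions that preserve $\tau_B$. Integrating along the line from $\tau$ to $(\mathbb 1/a)\otimes\tau_B$ gives $F(\tau)=0$.

By monotonicity, $F((\Phi\otimes\mathrm{id})\tau)=0$ for every channel $\Phi$ from $\mathbb C^a$ to $\mathbb C^d$. This identity is polynomial in $(\Phi,\tau)$. It thus extends to all maps $\Phi$ that preserve trace and Hermiticity, and to all Hermitian $\tau$ of unit trace.

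Every Hermitian unit-trace $X$ with $\mathrm{OSR}(X)\le a^2$ arises in this way. Indeed, write $X=\sum_{i=1}^{a^2}A_i\otimes B_i$ with Hermitian factors and $\mathrm{Tr}\,A_i=\delta_{i1}$. Choose a Hermitian basis $G_i$ on $\mathbb C^a$ with the same traces, and take $\Phi(G_i)=A_i$ and $\tau=\sum_iG_i\otimes B_i$.

By homogeneity and continuity, $F$ vanishes on every sum of $a^2$ Hermitian product operators. If $n\le a^2$, polarization shows that the symmetric $n$-linear form of $F$ vanishes on such products. Since they span all Hermitian operators, $F=0$.

For the example, take an orthonormal Hermitian basis $G_i$ on $\mathbb C^d$ and set

$$F(\rho)=\big(\det\,(\mathrm{Tr}[\rho\,G_i\otimes G_j])_{ij}\big)^2 .$$

This has degree $2d^2$. It is zero on product states and nonzero on a maximally entangled state. Local channels multiply it by their squared determinants as linear maps. These are at most one, because channels have spectral radius one [14]. ∎

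### B.6 Proof of Theorem 4

Apply Appendix B.3 with $M=2n$. It gives $F(\sigma)\le F(\rho)$ whenever $\sigma$ has full rank and $\mathrm{OSR}(\sigma)\le\mathrm{OSR}(\rho)$, in any dimensions. Full-rank states of every operator Schmidt rank $r$ exist: an example is the classical distribution proportional to $1+\delta_{xy}$ on $r\times r$ outcomes. This defines a nondecreasing $\varphi$ and proves the left inequality, with its equality case.

Take $\Omega$ from Lemma 4 and any state $\xi$. For small $\epsilon>0$, there is $\Omega'>0$ with $T(\Omega')=T(\Omega)-T(\epsilon\xi)$. By Eq. (6), $\Omega'\boxplus\epsilon\xi$ is a state with the same traces as $\Omega$. Its operator Schmidt rank is at least that of $\xi$. Therefore

$$\varphi(\mathrm{OSR}(\xi))\le F(\Omega'\boxplus\epsilon\xi)=F(\Omega)=\varphi(\mathrm{OSR}(\Omega)),$$

and $\varphi$ is eventually constant.

Now let $\rho$ be arbitrary, and let $\psi$ be a purification with the purifying system assigned to $A$. Each component of $T(\psi)$ is a product of moments of $\psi_A$, and so it is positive. For a nearby full-rank state $\psi'$, multiplication by $T(\psi')$ is injective on $V$ and hence invertible.

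The vector $T(\psi)T(\Omega)/T(\psi')$ thus lies in $V$ and is close to $T(\Omega)$. By Lemma 4 it equals $T(\Omega'')$ for some $\Omega''>0$, whose trace is one. We obtain

$$F(\rho)\le F(\psi\otimes\Omega)=F(\psi'\otimes\Omega'')\le\max\varphi ,$$

since $\psi'\otimes\Omega''$ has full rank.

For the converse, let $s_i$ be the operator Schmidt coefficients of $\rho$. The permutations $(1\,2)(3\,4)\cdots$ and $(2\,3)(4\,5)\cdots(2j\ 1)$ give the trace $\sum_is_i^{2j}$. By Newton's identities, $2k$ replicas determine the first $k$ elementary symmetric polynomials of the $s_i^2$. The $j$-th of these is positive exactly when $\mathrm{OSR}(\rho)\ge j$. So $2k$ replicas determine $\min\{\mathrm{OSR}(\rho),k\}$, which is monotone. ∎

### B.7 Proof of Theorem 5

Consider flagged states with blocks $X_j=(w_j\mathbb 1+v_jZ\otimes Z)/4$, where $|v_j|<w_j$ and $\sum_jw_j=1$. Their marginal on $B$ is $\mathbb 1/2$. By Lemma 3, their $n$-replica traces depend only on the sums $\sum_jw_j^iv_j^l$ with $2\le i+l\le n$.

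Let $\mu(w,v)$ be the vector of all monomials $w^iv^l$ with $1\le i+l\le n$. On the open cone $0<v<w\tanh\epsilon$, the partial derivatives of $\mu$ span the whole target space. Otherwise a nonzero polynomial without constant term would be constant on an open set.

We can therefore choose finitely many points in this cone at which $\sum_j\mu(w_j,v_j)$ has a surjective derivative. After a common rescaling, their weights sum to $\eta=\epsilon/2$.

To obtain $\rho$, append $N$ flags with $w=(1-\eta)/N$ and $v=0$. This is a classical Gibbs state with

$$\beta H_I=-\sum_j\mathrm{artanh}(v_j/w_j)\,|j\rangle\langle j|\otimes Z\otimes Z$$

and a diagonal term on $R$ that fixes the weights. In particular, $\beta\|H_I\|\le\epsilon$.

To obtain $\rho'$, give the $N$ appended flags $v=(1-\eta)w$ instead. This changes every sum of degree at least two by $O(1/N)$. For large $N$, the implicit function theorem lets us cancel these changes by moving the original points inside the cone, with their total weight fixed.

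Then $\rho'\sim_n\rho$. In $\rho'$, the means of both spins vanish, and

$$\mathcal C(Z_{A_0},Z_B)=\sum_jv_j\ge(1-\eta)^2\ge1-\epsilon .$$

A quantity with an $n$-replica formula and both properties would satisfy $c'(1-\epsilon)^2\le c\,\epsilon$. This fails for small $\epsilon$. ∎
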